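\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Revealing the Rank of a Low-Rank\\ Poisson Matrix with Bounded Cross-Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

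\begin{document}
\maketitle

\begin{abstract}
Biwhitening estimates the rank of a count matrix without reporting spurious components, but it leaves open which components can be found at all. We answer this question in the minimax sense, with the exact constant. We consider an $m\times n$ matrix of independent Poisson counts, with $m$ proportional to $n$, whose parameter matrix $X$ has bounded rank and bounded cross-ratios. The parameters must either be slightly larger than $\log n$, or be at least of order $(\log n)^5/n$ and satisfy an incoherence condition. Let $\theta(X)$ be the smallest chi-square distance from $X$ to a matrix of lower rank, per component removed. For every $\delta>0$ we construct a polynomial-time estimator that recovers the rank with probability tending to one whenever $\theta(X)>(1+\delta)\sqrt{mn}$. It is given neither the noise variances nor a prior on the signal, and several components may be weak at once. Conversely, to every such matrix whose components are all strong one can add a component with $\theta\sim(1-\delta)\sqrt{mn}$ that no method detects consistently. The threshold is therefore the same for all these variance profiles. The hardest component is obtained by Sinkhorn scaling of the reciprocals of the variances. We also show that biwhitening can miss the threshold by an arbitrarily large factor, and that the result becomes false if only the removal of a single component is considered.
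\end{abstract}

\section{Introduction}
The analysis of a large table of counts often begins by deciding how many components it contains. We study this decision in the model
\begin{equation}\label{eq:model}
Y_{ij}\sim\operatorname{Poisson}(X_{ij})\quad\text{independently},\qquad i\in[m],\ j\in[n],
\end{equation}
where $X$ is an unknown positive matrix of rank $r$. Throughout, $m\le n$ and $n\to\infty$ with $m/n\to\gamma\in(0,1]$. A sufficiently faint component cannot be seen by any method. Our goal is to find how strong the components must be for $r$ to be recoverable.

\subsection{Homoskedastic noise}
For Gaussian noise of unit variance the answer is classical. A component with singular value $\sigma$ produces an outlier beyond the Marchenko--Pastur (MP) edge $\sqrt m+\sqrt n$ when $\sigma^2$ exceeds $\sqrt{mn}$ by a fixed factor~\cite{BGN}. Below that level, a component in a random direction cannot be detected consistently~\cite{MRZ,CL}. Counting outliers is thus optimal, and the rank is recoverable above the threshold $\sigma_r(X)^2=\sqrt{mn}$, where $\sigma_k$ denotes the $k$th largest singular value.

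\subsection{Heteroskedastic noise and count data}
In~\eqref{eq:model} every entry has its own unknown variance. Landa, Zhang and Kluger~\cite{LZK} proposed to scale the rows and columns so that the variance matrix becomes \emph{doubly regular}, meaning that all its row and column averages equal one. They proved that this \emph{biwhitening} restores the MP law and its upper edge, so that counting outliers does not overestimate $r$. Later work finds such scalings without a mean--variance relation~\cite{LK,BRINE}. Other approaches to heteroskedastic noise use sign flips~\cite{HSD}, eigenvalue gaps~\cite{DY} or random splitting~\cite{BCLQ}. These results concern particular procedures and do not identify the limit for all procedures. For degree-corrected block models, that limit is known up to logarithmic factors~\cite{JKLW}.

Exact thresholds are available in Bayesian models with a known variance profile and a known prior~\cite{BR,GKKZ,ZM}. For block profiles, a spectral method that divides each entry by its variance was proposed in~\cite{PKK} and analyzed in~\cite{MKK,BCSvH}. Lower bounds for i.i.d.\ priors under general profiles were proved in~\cite{DK}. The threshold in these models is an eigenvalue that depends on both the profile and the prior.

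Three obstacles separate this theory from rank estimation in~\eqref{eq:model}. The profile is unknown. The signal is deterministic, so it may place its energy wherever it is hardest to see. Finally, reweighting individual entries does not preserve rank, so the number of outliers no longer counts the components.

\subsection{Approach and contributions}
For an $m\times n$ matrix $A$ write $\|A\|_X^2=\sum_{i,j}A_{ij}^2/X_{ij}$, and define
\begin{equation}\label{eq:theta}
\theta(X)=\min_{M:\ \rank M<r}\ \frac{\|X-M\|_X^2}{r-\rank M}.
\end{equation}
The numerator is a chi-square distance. When $M_{ij}/X_{ij}\to1$ uniformly, it is asymptotic to twice the Kullback--Leibler divergence between the two Poisson models. With the unweighted Frobenius norm, \eqref{eq:theta} would equal $\sigma_r(X)^2$.

We work under Condition~\ref{cond} below, which asks for bounded rank, bounded cross-ratios, and either moderately large counts or possibly sparse counts with incoherence. We prove that the threshold for recovering the rank is
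\[
\theta(X)=\sqrt{mn}.
\]
Above it, Algorithm~\ref{alg} succeeds (Theorem~\ref{thm:upper}). Below it, no method succeeds uniformly near any matrix whose components are all strong (Theorem~\ref{thm:lower}). The dependence on the variance profile thus disappears when strength is measured by~\eqref{eq:theta} and the worst signal is considered.

\begin{algorithm}
\caption{Rank estimation down to the threshold (details in Section~\ref{sec:method})}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Count matrix $Y$, constants $R$ and $\kappa$ of Condition~\ref{cond}, accuracy $\varepsilon$.
\State Split $Y$ at random into one large and several small independent Poisson pieces.
\State Using three small pieces, normalize the rows and columns and group them into blocks.
\State Using the large piece, collect the leading singular vectors of each block of rows or columns, and the lowest eigenvectors of the matrices~\eqref{eq:Gamma}. Let $\cD_0$ be their span.
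\State Enlarge $\cD_0$ to $\cD_T$ by multiplying it with further small pieces, as in~\eqref{eq:grow}.
\State Compress the last piece to $\cD_T$. Return the number $\hat r$ of its eigenvalues above $n^{1/4}$.
\end{algorithmic}
\end{algorithm}

Several of our tools are borrowed. Poisson splitting is a case of data thinning~\cite{NDGW}, and candidate directions were validated on held-out data in~\cite{HS}. The matrix~\eqref{eq:Gamma} is a version of the Bethe Hessian~\cite{SKZ} and of the matrices in~\cite{PKK,YSL}. We analyze it with sharp matrix concentration~\cite{BCSvH,BvH} and self-avoiding walks~\cite{Mas}. The lower bound is a second moment computation, as in~\cite{MRZ,DK}. The new ingredients are a choice of matrix multipliers that works for every signal above the threshold, an invariant subspace argument that turns detection into counting, and the use of matrix scaling to find the least favorable signal.

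Section~\ref{sec:method} states the main results and derives the method. Section~\ref{sec:limits} describes two ways in which the homoskedastic picture breaks down. Proofs are in the appendices.

\section{Method derivation and main results}\label{sec:method}
\subsection{The threshold}
A subscript $+$ denotes summation over an index, $D(x)$ is the diagonal matrix with diagonal $x$, and $x_*=\min_{i,j}X_{ij}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. ``With high probability'' means with probability tending to one.

\begin{cond}\label{cond}
For constants $R$ and $\kappa\ge1$, we have $\rank X\le R$ and $X_{ij}X_{k\ell}\le\kappa X_{i\ell}X_{kj}$ for all indices. In addition, at least one of the following holds.
\begin{enumerate}
\item[(a)] $x_*\ge\kappa^{-1}(\log n)^{1+1/\kappa}$.
\item[(b)] $x_*\ge\kappa^{-1}(\log n)^5/n$, and the orthogonal projections onto the column and row spaces of $S^\circ=(X_{ij}X_{++}/(X_{i+}X_{+j}))_{i,j}$ have diagonal entries at most $\kappa/n$.
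\end{enumerate}
\end{cond}
For bounded rank, case (a) contains the setting in which~\cite{LZK} justify biwhitening with estimated scaling factors. It is more general, since cross-ratios are unaffected by row and column factors of any size. Case (b) allows almost all counts to be zero.

\begin{thm}[Recovery above the threshold]\label{thm:upper}
Fix $\delta>0$, and let $\varepsilon\in(0,1)$ be so small that $\eta=(1+\varepsilon)/(1-\varepsilon)$ satisfies $\eta^5<1+\delta$. With high probability, uniformly over $X$ satisfying Condition~\ref{cond}, the output of Algorithm~\ref{alg} obeys $\hat r\le r$, and there is a matrix $M$ with
\begin{equation}\label{eq:oracle}
\rank M\le\hat r,\qquad \|X-M\|_X^2\le(1+\delta)(r-\rank M)\sqrt{mn}.
\end{equation}
In particular, $\hat r=r$ with high probability if $\theta(X)>(1+\delta)\sqrt{mn}$.
\end{thm}
The proof is in Appendix~\ref{app:upper}. The guarantee~\eqref{eq:oracle} needs no assumption on the singular values: whatever is missed costs at most about $\sqrt{mn}$ per component. The algorithm performs a bounded number of eigendecompositions of size $O(n)$, the bound depending on $R,\kappa,\gamma,\varepsilon$.

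\begin{thm}[Impossibility below the threshold]\label{thm:lower}
Let $X_0$ be any sequence of matrices of rank $r_0$ that satisfies Condition~\ref{cond} and $\theta(X_0)/n\to\infty$. Fix $\delta\in(0,1)$, and consider any estimator, possibly randomized, that returns $r_0$ with high probability under $X_0$. Then there are matrices $X$ of rank $r_0+1$ with
\[
\max_{i,j}|X_{ij}/(X_0)_{ij}-1|\to0,\qquad \theta(X)=(1-\delta+o(1))\sqrt{mn},
\]
under which it still returns $r_0$ with high probability. These matrices satisfy Condition~\ref{cond} with larger constants if $X_0$ satisfies (a), or if it satisfies (b) and the ratios of its entries are bounded.
\end{thm}
The proof is in Appendix~\ref{app:lower}. The hidden component has entries proportional to $\pm\sqrt{p_iq_j}$, where $p$ and $q$ make the matrix $(p_iq_j/(X_0)_{ij})$ doubly regular. This is the scaling problem of biwhitening, with the variance replaced by the Fisher information.

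\subsection{Splitting, normalizing and grouping}
Let $K$ be the constant of Lemma~\ref{lem:blocks} below, and set $T=KR+2$. Assign each unit of each count independently to a large piece $Y^{(0)}$, with probability $1-\varepsilon$, or to one of $T+4$ small pieces, with probability $\pi=\varepsilon/(T+4)$ each. The pieces are independent Poisson matrices with means $(1-\varepsilon)X$ and $\pi X$.

From the first small piece $Y'$, compute $\alpha_i=Y'_{i+}/\sqrt{\pi Y'_{++}}$ and $\beta_j=Y'_{+j}/\sqrt{\pi Y'_{++}}$. For a matrix $A$ let $\widetilde A=D(\alpha)^{-1/2}AD(\beta)^{-1/2}$. This preserves rank, and
\begin{equation}\label{eq:S}
\|A\|_X^2=\sum_{i,j}\widetilde A_{ij}^2/S_{ij},\qquad S_{ij}=\frac{X_{ij}}{\alpha_i\beta_j}.
\end{equation}

\begin{lem}[Grouping]\label{lem:blocks}
There is $K=K(R,\kappa,\varepsilon)$ with the following property under Condition~\ref{cond}. From two further small pieces one can compute partitions of the rows and of the columns, with at most $K$ blocks in total, such that with high probability $S_{ij}\in[1/(2\kappa),2\kappa]$ for all $i,j$, and $S$ varies by a factor of at most $1+\varepsilon/3$ on each pair of blocks.
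\end{lem}
The proof is in Appendix~\ref{app:blocks}. Let $\mathcal W$ be the finite set of integer powers of $1+\varepsilon/3$ in $[1/(2\kappa),4\kappa]$. On the event of the lemma there are weights $w_{ab}\in\mathcal W$ with
\begin{equation}\label{eq:w}
1\le w_{ab}S_{ij}\le1+\varepsilon\qquad\text{for $i$ in row block $a$ and $j$ in column block $b$.}
\end{equation}

It is convenient to treat rows and columns together. Set $N=m+n$, and call $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ the \emph{symmetrization} of $A$. Block $a$ has size $d_a$ and coordinate projection $P_a$ on $\Rr^N$. We put $w_{ba}=w_{ab}$, and $w_{ab}=0$ for two blocks on the same side. Let $\bX$ be the symmetrization of $\widetilde X$. Dividing each unused piece by its probability, normalizing it and symmetrizing it gives
\[
\bY^{(t)}=\bX+\bE^{(t)},\qquad t=0,\dots,T+1.
\]
Here $t=0$ is the large piece. Given the first three small pieces, the $\bE^{(t)}$ are independent and centered.

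\subsection{Finding weak components}
Let $\mu=(\mu_a)$ assign a positive definite $R\times R$ matrix to each block, and write $\mu_i=\mu_a$ for $i$ in block $a$. We also write $\mu$ for the operator $\bigoplus_i\mu_i$ on $\Rr^N\otimes\Rr^R$. Matrices of size $N\times N$ act on the first factor of this space. Define
\begin{equation}\label{eq:Gamma}
\Gamma(w,\mu)=\bigoplus_{i=1}^N\Big(\mu_i^{-1}+\sum_j\hat s_{ij}\mu_j\Big)-\frac1{\sqrt n}\sum_{a,b}w_{ab}P_a\bY^{(0)}P_b .
\end{equation}
For a row $i$ in block $a$ and a column $j$ in block $b$, the coefficient
\[
\hat s_{ij}=\hat s_{ji}=\frac{w_{ab}^2Y^{(0)}_{ij}}{(1-\varepsilon)^2\alpha_i\beta_jn}
\]
is an unbiased estimate of the variance of entry $(i,j)$ of the last term in~\eqref{eq:Gamma}. All other $\hat s_{ij}$ vanish.

The diagonal part is chosen so that, without signal, the inverse of $\Gamma$ looks like $\mu$. To make this precise, call a symmetric $N\times N$ matrix $H$ \emph{admissible} if it has zero diagonal and its entries above the diagonal are $c_{ij}$ times independent centered Poisson variables, with $|c_{ij}|\le C(\log n)^{-5/2}$ and $s_{ij}=\E H_{ij}^2\le C/n$.

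\begin{lem}[The noise]\label{lem:noise}
Let $H$ be admissible and $C^{-1}I\preceq\mu_i\preceq CI$. For a tuple $Z=(Z_i)$ of symmetric matrices put $\cM(Z)_i=\sum_js_{ij}\mu_i^{1/2}\mu_j^{1/2}Z_j\mu_j^{1/2}\mu_i^{1/2}$. Suppose that $\cM^\ell(I)_i\preceq C\vartheta^\ell I$ for all $i,\ell$ and a constant $\vartheta<1$. Then with high probability the eigenvalues of
\[
\Lambda=\bigoplus_i\Big(\mu_i^{-1}+\sum_js_{ij}\mu_j\Big)-H
\]
lie between two positive constants. Moreover, $\langle y',(\Lambda^{-1}-\mu)y\rangle\to0$ in probability for deterministic unit vectors $y,y'$. Both statements are uniform for given $C,R,\vartheta$.
\end{lem}
The proof is in Appendix~\ref{app:noise}. The hypothesis asks for a small $\mu$, whereas a signal becomes visible only for a large $\mu$. The next lemma shows that the two demands are compatible above the threshold. Set $\nu_a=(d_a+\varepsilon m/K)/n$, and define the block version of $\cM$ by
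\[
\cL_\mu(Z)_a=\sum_bw_{ab}\nu_b\,\mu_a^{1/2}\mu_b^{1/2}Z_b\mu_b^{1/2}\mu_a^{1/2}.
\]
It is self-adjoint for the inner product $\sum_a\nu_a\tr(Z_aZ'_a)$, which defines its norm. For a matrix $\Delta$ with blocks $\Delta_{ab}$ indexed by row blocks $a$ and column blocks $b$, write $\|\Delta\|_w^2=\sum w_{ab}\|\Delta_{ab}\|_F^2$.

\begin{lem}[The multipliers]\label{lem:mu}
There is a finite set $\mathcal G$ of positive definite tuples, depending only on $R,\kappa,\gamma,\varepsilon$, such that the following holds for large $n$. Let $w_{ab}\in\mathcal W$, and let $\Delta$ have rank $k\in[R]$ and blocks of arbitrary sizes. Let $B_0$ be the symmetrization of $(w_{ab}\Delta_{ab})$. If $\|\Delta\|_w^2\ge\eta^5k\sqrt{m/n}$, then for some $\mu\in\mathcal G$ we have $\|\cL_\mu\|\le\eta^{-3/2}$, and $B_0\mu$ has an eigenvalue greater than one.
\end{lem}
The proof is in Appendix~\ref{app:mu}. The multipliers are matrices because the Gram matrices of the factors of $\Delta$ on different blocks need not commute.

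We can now define $\cD_0\subset\Rr^N$. It is spanned by two families of vectors:
\begin{enumerate}
\item the $R$ leading left and right singular vectors of $\bY^{(0)}P_b$, for every block $b$;
\item the columns of the $KR^2$ lowest eigenvectors of $\Gamma(w,\mu)$, viewed as $N\times R$ matrices, for all weights in $\mathcal W$ and all $\mu\in\mathcal G$.
\end{enumerate}

\subsection{From detection to counting}
The dimension of $\cD_0$ says little about $r$, and $\cD_0$ may overlook some components. We enlarge it by
\begin{equation}\label{eq:grow}
\cD_t=\sum_b\big(P_b\cD_{t-1}+P_b\bY^{(t)}\cD_{t-1}\big),\qquad t=1,\dots,T.
\end{equation}
These spaces are nested and have bounded dimension. Let $\Pi_t$ be the orthogonal projection onto $\cD_t$. The estimate $\hat r$ is the number of eigenvalues of $\Pi_T\bY^{(T+1)}\Pi_T$ that exceed $n^{1/4}$.

The last piece is independent of $\cD_T$, so useless directions cannot cause false detections. The purpose of~\eqref{eq:grow} is to make the overlooked directions invariant under both the signal and the block projections. What is overlooked is then a direct summand of the signal, and removing it lowers the rank. Lemmas~\ref{lem:noise} and~\ref{lem:mu} show that such a summand must be below the threshold.

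\section{Beyond the homoskedastic picture}\label{sec:limits}
\subsection{What biwhitening misses}
Let $\hat Y=D(\hat x)^{1/2}YD(\hat y)^{1/2}$ be the biwhitened matrix of~\cite{LZK}, where $D(\hat x)YD(\hat y)$ is doubly regular. Its singular values treat all entries as equally reliable, so they undervalue a component that lies where the noise is small.

\begin{prop}\label{prop:biwhite}
Let $X_0$ have rank $r_0$ and satisfy Condition~\ref{cond}(a) and $\theta(X_0)/n\to\infty$. Suppose that its doubly regular scaling is at most a constant $s$ on a submatrix with at least $cn$ rows and columns, for some $c>0$. For every $\delta\in(0,1)$ there are matrices $X$ of rank $r_0+1$, with $X_{ij}/(X_0)_{ij}\to1$ uniformly, such that
\[
\theta(X)\ge\frac{1-\delta-o(1)}{s}\sqrt{mn},\qquad \sigma_{r_0+1}(\hat Y)\le(1+o_P(1))(\sqrt m+\sqrt n).
\]
\end{prop}
For example, if $X_0$ has $2\times2$ equal blocks proportional to $\left(\begin{smallmatrix}h&1\\1&h\end{smallmatrix}\right)$ with $h>1$, then $1/s=(h+1)/2$. Biwhitening then produces no outlier for a component nearly $(h+1)/2$ times above the threshold of Theorem~\ref{thm:upper}.

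\subsection{Components can hide together}
For homoskedastic noise, the minimum in~\eqref{eq:theta} is attained at rank $r-1$. One might therefore hope to use only the distance to rank $r-1$ in Theorem~\ref{thm:upper}. This is impossible for any estimator.

\begin{prop}\label{prop:two}
Let $m=n$ be divisible by three. There is a sequence $X_0$ of rank $3$ satisfying Condition~\ref{cond}(a) with the following property. Any estimator that returns $3$ with high probability under $X_0$ also does so under some sequence $X$ of rank $5$ that satisfies Condition~\ref{cond}(a) and $\min_{\rank M\le4}\|X-M\|_X^2\ge1.03\sqrt{mn}$ for large $n$.
\end{prop}
Both propositions are proved in Appendix~\ref{app:props}.

\section{Discussion}
Under Condition~\ref{cond}, unknown heteroskedasticity does not move the worst-case threshold for rank estimation, provided that strength is measured in the chi-square distance. Matrix scaling plays two roles. Scaling the variances gives a reliable noise level, as shown in~\cite{LZK}, and scaling their reciprocals gives the hardest signal.

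The threshold is a worst-case statement, and particular signals can be detected below it. Algorithm~\ref{alg} runs in polynomial time, but its grids are far too large for practical use, and we have not tested it numerically. Learning $w$ and $\mu$ from the data is a natural next step. We have not treated growing rank, bounded expected row sums, or other count distributions. The negative binomial family is a promising case, since it can also be split into independent pieces~\cite{NDGW}.

\begin{appendices}

\section{A bound on the largest eigenvalue}\label{app:norm}
We use the following combination of Theorems~2.2 and~2.4 and formula~(1.6) in~\cite{BCSvH}. The last two are due to~\cite{BvH} and~\cite{Leh}. Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $\rho$. Let $\sigma^2=\|\E Z^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. For deterministic symmetric $A$ and $M\succ0$, with probability at least $1-2/d$,
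\begin{equation}\label{eq:free}
\lambda_{\max}(A+Z)\le\lambda_{\max}\big(A+M^{-1}+\E[ZMZ]\big)+\zeta,
\end{equation}
where
\[
\zeta=C\big((v\sigma)^{1/2}(\log d)^{3/4}+v(\log d)^{1/2}+\rho^{1/3}\sigma^{2/3}(\log d)^{2/3}+\rho\log d\big).
\]
Let $H$ be admissible and $Z=(H_{ij}G_{ij})$, with bounded deterministic $R\times R$ matrices $G_{ij}=G_{ji}^T$. A Poisson variable is a limit of sums of independent Bernoulli variables. Hence~\eqref{eq:free} applies with $\rho=O((\log n)^{-5/2})$, $\sigma=O(1)$ and $v=O(n^{-1/2})$, so that $\zeta=o(1)$. Taking $A=0$ and $M=I$ for $\pm H$ shows that $\|H\|$ is bounded by a constant with high probability.

We also record a deterministic fact. If $\rank A\le R$ and $\hat P$ projects onto the $R$ leading left singular vectors of $A+E$, then
\begin{equation}\label{eq:proj}
\|(I-\hat P)A\|\le\sigma_{R+1}(A+E)+\|E\|\le2\|E\|.
\end{equation}
The same holds on the right.

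\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
Summing the cross-ratio inequality over two indices gives $S^\circ_{ij}\in[1/\kappa,\kappa]$. All margins of $X$ are much larger than $\log n$. By Chernoff's bound, with high probability $S$ is obtained from $S^\circ$ by row and column factors that are uniformly $1+o(1)$. This gives the bounds on $S$. In case (b), it also shows that the projections for $S$ have diagonal entries at most $2\kappa/n$. We condition on such $\alpha,\beta$.

Divide entry $(i,j)$ of the two new pieces by $\pi\alpha_i\beta_j$. This gives independent unbiased estimates $S'$ and $S''$ of $S$. In case (a), Chernoff's bound shows that all rows of $S'$ are within $o(1)$ of those of $S$ in the maximum norm.

In case (b) we use the norm $|\cdot|/\sqrt n$. The symmetrization of $\sqrt{x_*/n}\,(S'-S)$ is admissible, so $\|S'-S\|\le C\sqrt{n/x_*}$ with high probability. Let $V$ hold the $R$ leading right singular vectors of $S'$. Let $J$ be the coordinate projection that deletes the indices where the row of $V$ has norm above $\log n/\sqrt n$. There are at most $Rn/\log^2n$ such indices. We estimate the row $S_i$ by $S''_iJVV^T$, with error at most
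\[
|S_i(I-VV^T)|+|S_i(I-J)|+|(S''_i-S_i)JV|.
\]
By incoherence and~\eqref{eq:proj}, the first term is at most $2\sqrt{2\kappa/n}\,\|S'-S\|=O(x_*^{-1/2})$. The second is $O(\sqrt n/\log n)$. By Bernstein's inequality, the third is $O(\sqrt{\log n/x_*}+\log^2n/(\sqrt n\,x_*))$ for all $i$, with high probability. All three are $o(\sqrt n)$.

In either norm, choose a maximal $\varepsilon_1$-separated set of estimated rows, and assign each row to the nearest chosen one. The corresponding true rows are $\varepsilon_1/2$-separated in a ball of radius $2\kappa$ of a normed space of dimension at most $R$. So there are at most $K_0=\lceil1+8\kappa/\varepsilon_1\rceil^R$ cells. Two true rows in one cell are within $3\varepsilon_1$. In case (b), every $z$ in the row space of $S$ has $\max_j|z_j|\le\sqrt{2\kappa/n}\,|z|$. In both cases, therefore, such rows differ entrywise by at most $3\sqrt{2\kappa}\,\varepsilon_1$. Treat the columns in the same way, and take $\varepsilon_1$ small in terms of $\kappa$ and $\varepsilon$.

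The case need not be known. Run both constructions, discard any partition with more than $K_0$ cells, and take the common refinement of the rest. This gives the lemma with $K=2K_0^2$.\qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
Put $G=\mu^{1/2}H\mu^{1/2}$, with blocks $G_{ij}=H_{ij}\mu_i^{1/2}\mu_j^{1/2}$. We identify tuples with block diagonal matrices, so that $\E[GZG]=\cM(Z)$. Then
\[
\Lambda'=\mu^{1/2}\Lambda\mu^{1/2}=I+\cM(I)-G.
\]

\emph{Eigenvalues.} The tuple $Z=\sum_{\ell\ge0}\cM^\ell(I)$ is positive and bounded, and $\cM(Z)=Z-I$. For $M=I+\tau Z$ and a small constant $\tau>0$,
\[
M^{-1}+\cM(M)\preceq I-\tau Z+\tau^2Z^2+\cM(I)+\tau(Z-I)\preceq I+\cM(I)-\tfrac\tau2I.
\]
Applying~\eqref{eq:free} to $G$ with $A=-I-\cM(I)$ gives $\Lambda'\succeq\tau I/3$ with high probability. The upper bound follows from the bound on $\|H\|$.

\emph{The inverse.} It suffices to show that $\langle y',(\Lambda'^{-1}-I)y\rangle\to0$ in probability. Let $x_0=y$ and
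\[
(x_\ell)_{i_0}=\sum G_{i_0i_1}\cdots G_{i_{\ell-1}i_\ell}\,y_{i_\ell},
\]
where the sum is over paths with distinct vertices $i_0,\dots,i_\ell$. Products over different sets of edges are uncorrelated, and a path is determined by its edges and its starting point. Hence
\[
\E|x_\ell|^2\le\sum_i\langle y_i,\cM^\ell(I)_iy_i\rangle\le C\vartheta^\ell .
\]
At most $N^{\ell-1}$ paths have given endpoints, so $\E\langle y',x_\ell\rangle^2=O(1/n)$ for each fixed $\ell\ge1$.

We have $Gx_0=x_1$, and we claim that for fixed $\ell\ge1$,
\begin{equation}\label{eq:rec}
Gx_\ell=x_{\ell+1}+\cM(I)x_{\ell-1}+o_P(1).
\end{equation}
The vector $(Gx_\ell)_i$ is a sum over an edge $ij$ followed by a path from $j$. Paths that avoid $i$ give $x_{\ell+1}$.

Paths that reach $i$ after two or more steps give a cycle, possibly with a tail. Such a term has $\ell+1$ distinct edges and $\ell+1$ distinct vertices, and for given $i$ at most two terms have the same edges. There are $O(n^\ell)$ terms with a given last vertex. Their total contribution has mean square $O(n^\ell n^{-\ell-1})=o(1)$.

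The remaining paths return to $i$ at once. They give $H_{ij}^2\mu_i^{1/2}\mu_j\mu_i^{1/2}$ times the term of a path $p$ of length $\ell-1$ from $i$ that avoids $j$. Replacing $H_{ij}^2$ by $s_{ij}$ yields $\cM(I)x_{\ell-1}+o_P(1)$, since the restriction $j\notin p$ changes the coefficient of each path by $O(1/n)$. The error of this replacement is a combination of the variables $(H_{ij}^2-s_{ij})\prod_{e\in p}H_e$. For fixed $i$ these are uncorrelated, except that for $\ell=2$ the term with $(j,p)=(j,ij')$ is correlated with the term $(j',ij)$. Now $\E H_{ij}^3=c_{ij}s_{ij}$ and $\E H_{ij}^4=c_{ij}^2s_{ij}+3s_{ij}^2$ are both $o(1/n)$. The mean square of the error is therefore at most a constant times
\[
\max_i\sum_j\E H_{ij}^4+\sum_i\Big(\sum_j|\E H_{ij}^3|\,|y_j|\Big)^2=o(1).
\]
This proves~\eqref{eq:rec}.

Summing~\eqref{eq:rec} gives $\Lambda'\sum_{\ell\le L}x_\ell=y-x_{L+1}+\cM(I)x_L+o_P(1)$. Since $\Lambda'^{-1}$ is bounded with high probability,
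\[
\langle y',\Lambda'^{-1}y\rangle=\langle y',y\rangle+O_P(\vartheta^{L/2})+o_P(1).
\]
Let $n\to\infty$ and then $L\to\infty$.\qed

\section{Proof of Lemma~\ref{lem:mu}}\label{app:mu}
Let $\nu_{\rm r}$ and $\nu_{\rm c}$ be the sums of $\nu_a$ over row and column blocks. Then $\sqrt{\nu_{\rm r}\nu_{\rm c}}\le\eta\sqrt{m/n}$. Multiplying $\Delta$ by a factor greater than one preserves the conclusion, so we may assume that $\|\Delta\|_w^2=\eta^4k\sqrt{\nu_{\rm r}\nu_{\rm c}}$.

Write $\Delta=UV^T$, where $U$ and $V$ have $k$ columns and $U^TU=V^TV$. Let $F_a$ be the part of $U$ or $V$ in block $a$, and let $Q_a=F_a^TF_a$. The $Q_a$ are bounded, and $\|\Delta_{ab}\|_F^2=\tr(Q_aQ_b)$. Put $\mu^\circ_a=Q_a/\nu_a$. Then
\begin{equation}\label{eq:form}
\langle Z,\cL_{\mu^\circ}Z\rangle=\sum_{a,b}w_{ab}\tr\big(Q_a^{1/2}Z_aQ_a^{1/2}\,Q_b^{1/2}Z_bQ_b^{1/2}\big),
\end{equation}
where the sum is over ordered pairs of blocks. Changing the sign of $Z$ on one side changes the sign of this form. So the largest eigenvalue $\varrho$ of $\cL_{\mu^\circ}$ equals its norm. The tuple equal to $I/\sqrt{\nu_{\rm r}}$ on row blocks and to $I/\sqrt{\nu_{\rm c}}$ on column blocks has squared norm $2k$. Inserting it in~\eqref{eq:form} gives
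\[
\varrho\ge\frac{\|\Delta\|_w^2}{k\sqrt{\nu_{\rm r}\nu_{\rm c}}}=\eta^4 .
\]

Take $\mu'=(\eta/\varrho)\mu^\circ$. Since $\cL_\mu$ is homogeneous of degree two in $\mu$, we have $\|\cL_{\mu'}\|=\eta^2/\varrho\le\eta^{-2}$. Let $Z$ be a unit top eigenvector of $\cL_{\mu^\circ}$, and let $F_a=O_aQ_a^{1/2}$ be the polar decomposition. Define
\[
y_a=\sqrt{\nu_a}\,O_aZ_a,\qquad x_a=y_a(\mu'_a)^{1/2}.
\]
Then $|y|\le1$ and $F_a^Tx_a=\sqrt{\eta/\varrho}\;Q_a^{1/2}Z_aQ_a^{1/2}$. By~\eqref{eq:form},
\[
\langle x,B_0x\rangle=\sum_{a,b}w_{ab}\tr(x_a^TF_aF_b^Tx_b)=\eta .
\]

Pad $\mu'$ and $x$ with zeros to size $R$. Since $\nu_a$ is bounded below, $\mu'$ lies in a fixed compact set. The norm $\|\cL_\mu\|$ is uniformly continuous in $(w,\nu,\mu)$ on compact sets with $\nu>0$. Hence a sufficiently fine finite grid $\mathcal G$ always contains a positive definite $\mu\succeq\mu'$ with $\|\cL_\mu\|\le\eta^{-3/2}$. For this $\mu$ we have $\langle x,\mu^{-1}x\rangle\le|y|^2\le1$. Thus $\mu^{1/2}B_0\mu^{1/2}$, and with it $B_0\mu$, has an eigenvalue at least $\eta$.\qed

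\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{The good event}
Condition on the first three small pieces and on the event of Lemma~\ref{lem:blocks}. Fix $w$ as in~\eqref{eq:w}. Let $\cH=\sum_aP_a\operatorname{range}(\bX)$, with orthogonal projection $\Pi$. This space is invariant under every $P_a$, and $\dim\cH\le KR$. Put
\[
B=n^{-1/2}\sum_{a,b}w_{ab}P_a\bX P_b,\qquad H=n^{-1/2}\sum_{a,b}w_{ab}P_a\bE^{(0)}P_b .
\]
The following hold with high probability, uniformly in $X$.
\begin{enumerate}
\item[(G1)] $\|\bE^{(t)}\|\le C\sqrt n$ for all $t$.
\item[(G2)] $\|\Pi\bE^{(t+1)}\Pi_t\|\le n^{1/4}$ for $t<T$, and $\|\Pi_T\bE^{(T+1)}\Pi_T\|\le n^{1/4}$.
\item[(G3)] For each $\mu\in\mathcal G$ with $\|\cL_\mu\|\le\eta^{-3/2}$, the matrix $\hat\Lambda=\Gamma(w,\mu)+B$ satisfies $cI\preceq\hat\Lambda\preceq CI$ and $\|\Pi(\hat\Lambda^{-1}-\mu)\Pi\|=o(1)$.
\end{enumerate}
Indeed, $\alpha_i\beta_j$ is comparable to $X_{ij}$, so $H$ and $\bE^{(t)}/\sqrt n$ are admissible. This gives (G1). In (G2), the projections have bounded rank and are independent of the noise matrix between them, whose entries have bounded variance. Chebyshev's inequality applies.

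For (G3), inequality~\eqref{eq:w} gives $s_{ij}=w_{ab}^2S_{ij}/((1-\varepsilon)n)\le\eta w_{ab}/n$. Both $\cM$ and $\cL_\mu$ preserve the semidefinite order, and $d_b/n\le\nu_b$. By induction,
\[
\cM^\ell(I)\preceq(\eta\cL_\mu)^\ell(I)\preceq C\eta^{-\ell/2}I .
\]
So Lemma~\ref{lem:noise} applies. By Bernstein's inequality, the sum of $\hat s_{ij}-s_{ij}$ over $j$ in any block is $o(1)$, uniformly in $i$. Hence $\|\hat\Lambda-\Lambda\|=o(1)$, and (G3) follows.

The matrix $\Pi_T\bX\Pi_T$ has at most $r$ positive eigenvalues, so (G2) implies $\hat r\le r$. The rest of the proof is deterministic. Take any sequence of parameter matrices and outcomes satisfying (G1)--(G3), with $n\to\infty$. It suffices to prove~\eqref{eq:oracle} along a subsequence.

\subsection{The overlooked subspace}
We pass to subsequences freely. We may assume that $r$, $w$, the numbers of row and column blocks, and the dimensions of the spaces $P_a\cH$ are constant. By choosing orthonormal bases of these spaces, we identify $\cH$ with a fixed Euclidean space on which the $P_a$ are fixed.

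Let $A_b=\bX P_b/\sqrt n$. We may assume that each of its singular values is either bounded or tends to infinity. Let $\cU_b\subset\cH$ and $\cV_b\subset P_b\cH$ be the spans of the left and right singular vectors of the second kind. By~\eqref{eq:proj} and (G1), both $(I-\Pi_0)A_b$ and $A_b(I-\Pi_0)$ are bounded. Therefore
\begin{equation}\label{eq:strong}
\text{all unit vectors of $\cU_b$ and $\cV_b$ are within $o(1)$ of $\cD_0$.}
\end{equation}

We may also assume that each $\Pi\Pi_t\Pi$ converges on $\cH$. Let $\cN_t$ be the kernel of its limit, that is, the set of $y\in\cH$ with $\Pi_ty\to0$. These spaces decrease with $t$. Since $T=KR+2$, there is $1\le t<T$ with $\cN_t=\cN_{t+1}$. We fix this $t$ and write $\cN=\cN_t$. The space $\cN$ is invariant under every $P_a$, because $\cD_t$ is.

Let $\iota:\cN\to\cH$ remove the component in $\bigoplus_b\cV_b$. This map depends on $n$ and commutes with every $P_a$. By~\eqref{eq:strong} it tends to the inclusion. By construction $\bX\iota/\sqrt n$ is bounded, so we may assume that it converges to a map $A:\cN\to\cH$.

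We claim that $A\cN\subset\cN$. Let $y\in P_b\cN$ and $z=A_b\iota y$. Then $z\to Ay$, and $z$ is orthogonal to $\cU_b$. We must show that $\langle z,u\rangle\to0$ for any unit vectors $u\in\cD_t$.

By~\eqref{eq:strong}, the compression of $\Pi_t$ to $\cU_b$ is $I+o(1)$. Hence there is a bounded $g\in\cU_b$ such that $u'=u-\Pi_tg\in\cD_t$ is exactly orthogonal to $\cU_b$. Since $\Pi_tg=g+o(1)$, we have $\langle z,u\rangle=\langle z,u'\rangle+o(1)$. The vector
\[
v=P_b\bY^{(t+1)}u'/\sqrt n=A_b^Tu'+P_b\bE^{(t+1)}u'/\sqrt n
\]
lies in $\cD_{t+1}$. It is bounded, by (G1) and because $u'\perp\cU_b$. As $y\in\cN_{t+1}$, it follows that $\langle\iota y,v\rangle\to0$. On the other hand, (G2) gives $\langle\iota y,v\rangle=\langle z,u'\rangle+O(n^{-1/4})$. The claim follows.

Thus $A=\lim\iota^T\bX\iota/\sqrt n$ is a symmetric operator on $\cN$ that exchanges its row and column parts. It is the symmetrization of a matrix $\Delta$ of some rank $k\le r$, possibly zero.

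\subsection{The overlooked part is below the threshold}
We show that
\begin{equation}\label{eq:sub}
\|\Delta\|_w^2\le\eta^5k\sqrt\gamma .
\end{equation}
Suppose not, and let $B_0=\sum_{a,b}w_{ab}P_aAP_b$, so that $B\iota\to B_0$. Along a subsequence, Lemma~\ref{lem:mu} provides a fixed $\mu$ covered by (G3), a number $\lambda>1$, and a nonzero $y\in\cN\otimes\Rr^R$ with $B_0\mu y=\lambda y$. Set
\[
x=(I-\Pi)\hat\Lambda^{-1}y+\iota\mu y .
\]
By (G3), $x=\hat\Lambda^{-1}y+o(1)$. Since $B$ vanishes on $\cH^\perp$, we have $Bx=B\iota\mu y\to\lambda y$. For $\Gamma=\Gamma(w,\mu)=\hat\Lambda-B$ this gives
\[
\Gamma x=(1-\lambda)y+o(1),\qquad \langle x,\Gamma x\rangle\to(1-\lambda)\langle y,\mu y\rangle<0 .
\]
Let $x_-$ be the projection of $x$ onto the negative eigenspace of $\Gamma$. Since $\hat\Lambda\succ0$, and $B$ has rank at most $KR^2$ on $\Rr^N\otimes\Rr^R$, this eigenspace has dimension at most $KR^2$. It is therefore contained in $\cD_0\otimes\Rr^R$. But $\Pi_0y\to0$, so
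\[
\langle x,\Gamma x\rangle\ge\langle x_-,\Gamma x\rangle=(1-\lambda)\langle x_-,y\rangle+o(1)\to0 .
\]
This contradiction proves~\eqref{eq:sub}.

\subsection{Everything else is counted}
We may assume that $r'$ singular values of $\widetilde X/\sqrt n$ are bounded away from zero, and that the others tend to zero. Let $X'$ be the truncation of $\widetilde X$ to rank $r'$. Let $U$ and $V$ be the images under $\iota$ of the $k$ left and right singular vectors of $\Delta$. Then $U^TX'V/\sqrt n$ has an invertible limit. Define $M$ by
\[
\widetilde M=X'-X'V(U^TX'V)^{-1}U^TX',
\]
with $\widetilde M=X'$ if $k=0$. The kernel of $\widetilde M$ contains that of $X'$ and the $k$ columns of $V$, so $\rank M=r'-k$. Moreover,
\[
(\widetilde X-\widetilde M)/\sqrt n\to\Delta,\qquad \sigma_{r'-k}(\widetilde M)\ge\sigma_{r'}(X')\ge c\sqrt n,
\]
the second statement being Weyl's inequality when $r'>k$.

Let $\bM$ be the symmetrization of $\widetilde M$. Then $\bM\iota/\sqrt n\to A-A=0$. Its nonzero eigenvalues have modulus at least $c\sqrt n$, so its range, which lies in $\cH$, is asymptotically orthogonal to $\cN$. By the definition of $\cN$, the projection $\Pi_t$ is bounded below on this range. Hence $\Pi_t\bM\Pi_t$ has $r'-k$ eigenvalues above $c'\sqrt n$, for some $c'>0$. Also $\|\Pi_t(\bX-\bM)\Pi_t\|=o(\sqrt n)$, because $\Pi_t\to0$ on $\cN$. By interlacing, $\Pi_T\bX\Pi_T$ has at least $r'-k$ eigenvalues above $c'\sqrt n/2$. With (G2), this gives $\hat r\ge\rank M$.

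If $\rank M=r$, then $M=X$ and~\eqref{eq:oracle} holds. Otherwise $r-\rank M\ge\max\{k,1\}$. By~\eqref{eq:S}, \eqref{eq:w} and~\eqref{eq:sub},
\[
\|X-M\|_X^2\le\|\widetilde X-\widetilde M\|_w^2\le\eta^5k\sqrt{mn}+o(n),
\]
and~\eqref{eq:oracle} follows for large $n$. Finally, if $\hat r<r$, then~\eqref{eq:oracle} implies $\theta(X)\le(1+\delta)\sqrt{mn}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We begin with three elementary facts.

First, let $\Delta$ be random with $X_0+\Delta$ positive, and let $\Delta'$ be an independent copy. The likelihood ratio of the resulting Poisson mixture has second moment
\begin{equation}\label{eq:second}
\E\exp\Big(\sum_{i,j}\Delta_{ij}\Delta'_{ij}/(X_0)_{ij}\Big)
\end{equation}
under $X_0$, by the formula for the Poisson generating function. Suppose that~\eqref{eq:second} is bounded. By the Cauchy--Schwarz inequality, an event of vanishing probability under $X_0$ then has vanishing probability under the mixture. By Markov's inequality, it also has vanishing probability under $X_0+\Delta$ for all $\Delta$ outside a set of vanishing prior probability.

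Second, call a random vector $\xi$ \emph{subgaussian} if $\E e^{\langle a,\xi\rangle}\le e^{|a|^2/2}$ for all $a$. Let $\xi,\xi'$ be independent and subgaussian, let $g$ be an independent standard Gaussian vector, and let $\|A\|<1$. Then
\begin{equation}\label{eq:chaos}
\E e^{\xi^TA\xi'}\le\E e^{|A\xi'|^2/2}=\E e^{g^TA\xi'}\le\E e^{|A^Tg|^2/2}=\prod_\ell(1-\sigma_\ell(A)^2)^{-1/2}.
\end{equation}

Third, let $A$ have rank $r_0$ with $\sigma_{r_0}(A)/\sqrt n\to\infty$. Let $P$ and $P'$ project onto the orthogonal complements of its column and row spaces. If $\|M-A\|_F=O(\sqrt n)$ and $\rank M\le r_0+j$, then
\begin{equation}\label{eq:schur}
\text{$PMP'$ is within $o(\sqrt n)$ in Frobenius norm of a matrix of rank at most $j$.}
\end{equation}
Indeed, in bases adapted to $A$ we have $\|M_{11}^{-1}\|=o(n^{-1/2})$, and the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$ has rank at most $j$.

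\emph{The prior.} By Sinkhorn's theorem~\cite{Sink}, there are positive vectors $p,q$ for which $F_{ij}=p_iq_j/(X_0)_{ij}$ is doubly regular. Its cross-ratios are at most $\kappa$, so $F_{ij}\in[1/\kappa,\kappa]$. The Schur test gives $\|F\|\le\sqrt{mn}$. Let $\xi$ and $\xi'$ have independent uniform signs as entries, and put
\[
\Delta_{ij}=t\,\xi_i\xi'_j\sqrt{p_iq_j},\qquad t^2=\frac{1-\delta}{\sqrt{mn}},\qquad X=X_0+\Delta .
\]
Then $\|\Delta\|_{X_0}^2=(1-\delta)\sqrt{mn}$, and $|\Delta_{ij}|/(X_0)_{ij}=t\sqrt{F_{ij}/(X_0)_{ij}}\to0$ uniformly. Products of independent signs are signs, so~\eqref{eq:second} equals $\E\exp(t^2\xi^TF\xi')$. We have $\|t^2F\|\le1-\delta$ and $\|t^2F\|_F^2\le\kappa$. By~\eqref{eq:chaos}, the second moment is bounded.

\emph{The value of $\theta(X)$.} The norms $\|\cdot\|_X$ and $\|\cdot\|_{X_0}$ agree up to a factor $1+o(1)$. Write $\bar A=D(p)^{-1/2}AD(q)^{-1/2}$, so that $\|A\|_{X_0}^2=\sum F_{ij}\bar A_{ij}^2$. Then $\sigma_{r_0}(\bar X_0)^2\ge\theta(X_0)/\kappa$, which is much larger than $n$. Matrices of rank below $r_0$ are therefore at distance much larger than $\sqrt n$ from $X$.

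Now let $\rank M\le r_0$ and $\|X-M\|_{X_0}=O(\sqrt n)$. Let $U_0,V_0$ hold the singular vectors of $\bar X_0$. By~\eqref{eq:schur},
\[
\bar M-\bar X_0=U_0C_1^T+C_2V_0^T+o(\sqrt n),\qquad \|C_1\|_F+\|C_2\|_F=O(\sqrt n).
\]
Let $G=(F_{ij}\bar\Delta_{ij})$. The random signs give $\E\|U_0^TG\|_F^2+\E\|GV_0\|_F^2=O(t^2n)=O(1)$. So with high prior probability $\langle G,\bar M-\bar X_0\rangle=o(n)$ for all such $M$. Expanding the square gives $\|X-M\|_{X_0}^2\ge\|\Delta\|_{X_0}^2-o(n)$, and $M=X_0$ attains $\|\Delta\|_{X_0}^2$. Hence $\rank X=r_0+1$ and $\theta(X)=(1-\delta+o(1))\sqrt{mn}$. The first fact now supplies a deterministic sequence $X$ as required.

\emph{Condition~\ref{cond}.} Only the incoherence in case (b) needs comment. Up to row factors $1+o(1)$, the column space of $S^\circ$ gains the vector $(\xi_i\sqrt{p_i}/(X_0)_{i+})_i$. If the ratios of the entries of $X_0$ are bounded, the entries of this vector have comparable magnitudes. With high prior probability, its signs make it asymptotically orthogonal to the old column space. The new projection therefore has diagonal entries $O(1/n)$. The row space is treated in the same way.\qed

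\section{Proofs of Propositions~\ref{prop:biwhite} and~\ref{prop:two}}\label{app:props}
\subsection{Proof of Proposition~\ref{prop:biwhite}}
Let $S_0=D(x)X_0D(y)$ be doubly regular, and now write $\bar A=D(x)^{1/2}AD(y)^{1/2}$. Let $\bar\Delta_{ij}=t\xi_i\xi'_j$ on the given submatrix and zero elsewhere, with $\|\bar\Delta\|_F^2=(1-\delta)\sqrt{mn}$. Put $X=X_0+\Delta$. Then $X_{ij}/(X_0)_{ij}\to1$ uniformly, and $\|\Delta\|_{X_0}^2\ge(1-\delta)\sqrt{mn}/s$. The computation of $\theta(X)$ in Appendix~\ref{app:lower} used only $t^2=O(1/n)$ and two-sided bounds on $F$. It applies with $F_{ij}=1/(S_0)_{ij}$, and we fix signs for which its conclusion holds.

By Chernoff's bound, $Y_{ij}/(X_0)_{ij}\to1$ uniformly, in probability. Consider the Sinkhorn iteration for $D(x)YD(y)$. It contracts Hilbert's projective metric by a factor less than one that depends only on the bound on the cross-ratios~\cite{FL}, and it moves the all-ones vector by $o_P(1)$. So $\hat x_i\hat y_j=(1+o_P(1))x_iy_j$ uniformly. Consequently,
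\[
\sigma_{r_0+1}(\hat Y)\le(1+o_P(1))\|\bar Y-\bar X_0\| .
\]

Let $H$ and $B$ be the symmetrizations of $(\bar Y-\bar X)/\sqrt n$ and $\bar\Delta/\sqrt n$. Fix a small $\tau>0$. Take $R=1$, with $\mu_i=(1-\tau)/\sqrt\gamma$ on rows and $\mu_i=1-\tau$ on columns. Double regularity gives $\cM^2(I)=(1-\tau)^4+o(1)$, so Lemma~\ref{lem:noise} applies. The diagonal part of $\Lambda$ equals $1+\sqrt\gamma+O(\tau)+o(1)$. The nonzero eigenvalues of $\Lambda^{-1}B$ converge in probability to $\pm(1-\tau)\sqrt{1-\delta}$, as do those of $\mu B$. Hence $\Lambda-B\succ0$ with high probability. This says that $\|H+B\|\le1+\sqrt\gamma+O(\tau)+o(1)$. Let $\tau\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}
\emph{A $6\times6$ matrix.} For $a\in\{1,2,3\}$, let $U_a$ be $\operatorname{diag}(L,1)$ times the rotation of the plane by $60a$ degrees. The matrix $\Omega$ with blocks $\Omega_{ab}=U_aU_b^{-1}$ has rank two, and $\Omega_{aa}=I$. Put $s=7/24$, $w_{aa}=1$, and $w_{ab}=4s/(3L^2)$ for $a\ne b$. Here $a$ indexes rows and $b$ indexes columns. As $L\to\infty$, we have $\sqrt{w_{ab}}\,\Omega_{ab}\to\pm\sqrt s\,e_1e_2^T$ for $a\ne b$.

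On triples of $2\times2$ matrices, consider the bilinear form
\[
\Phi(A,A')=\sum_{a,b}w_{ab}\tr\big(\Omega_{ab}^TA_a\Omega_{ab}A_b'^T\big).
\]
It converges to $\sum_a\langle A_a,A'_a\rangle+s\sum_{a\ne b}(A_a)_{11}(A'_b)_{22}$. The norm of this limit is that of $\left(\begin{smallmatrix}1&2s\\0&1\end{smallmatrix}\right)$, namely $s+\sqrt{1+s^2}=4/3$.

Next, let $(u_av_b^T)$ be a best rank-one approximation of $\Omega$ in $\|\cdot\|_w$. Its error is bounded, so $|u_a||v_a|=O(1)$ and $|u_a||v_b|=O(L)$. Along a subsequence, call $(a,b)$ active if $|u_a||v_b|/L$ has a positive limit. If $(a',a)$ and $(a,b)$ were both active, then $|u_{a'}||v_b|$ would be at least of order $L^2$, which is impossible. So no index is both a first and a second coordinate of active pairs, and at most two of the six off-diagonal pairs are active. Each inactive one contributes $s+o(1)$ to the squared error, and each diagonal block contributes at least $1$. The squared error is thus at least $3+4s-o(1)=25/6-o(1)$.

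Take $c^2=0.248$. We can fix $L$ so large that $3c^2\|\Phi\|<1$, that $c^2$ times the squared error exceeds $1.031$, and that the matrix $(1/w_{ab})$ is invertible.

\emph{The Poisson model.} Divide the rows and the columns into three equal blocks, and let $X_0$ equal $n^2/w_{ab}$ on block $(a,b)$. Let $O_a$ and $O'_b$ be independent uniformly random orthonormal pairs of vectors in the respective blocks, orthogonal to the constants. Put
\[
\Delta_{ab}=c\,n^{3/2}O_a\Omega_{ab}O_b'^T,\qquad X=X_0+\Delta .
\]
For large $n$, the matrix $X$ has rank $5$ and satisfies Condition~\ref{cond}(a).

Suppose that $\rank M\le4$ and $\|X-M\|_X=O(\sqrt n)$. By~\eqref{eq:schur} applied to $X_0/n$, the matrix $(O_a^TM_{ab}O'_b/n)$ is within $o(\sqrt n)$ of a matrix of rank at most one. Compressing a block does not increase its Frobenius norm. Hence $\|X-M\|_X^2\ge1.031\,n-o(n)$.

Finally, the exponent in~\eqref{eq:second} is $c^2n\Phi(A,A')$, where $A_a$ and $A'_b$ are the $2\times2$ overlap matrices between two independent copies of the pairs. Given the vectors drawn before it, each vector of a pair is uniform on the unit sphere of a space of dimension at least $n/3-2$. A uniform unit vector in $\Rr^d$, multiplied by $\sqrt d$, is subgaussian. Hence $\sqrt{n/3-2}\,A$ and $\sqrt{n/3-2}\,A'$ are independent subgaussian vectors in $\Rr^{12}$. Since $3c^2\|\Phi\|<1$, the second moment is bounded by~\eqref{eq:chaos}. The first fact of Appendix~\ref{app:lower} completes the proof.\qed

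\end{appendices}

\end{document}
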